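\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sph}[1]{\mathbb{S}^{#1}}
\newcommand{\uh}{\widehat{u}}
\newcommand{\margin}{\epsilon^{*}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title{Dwell-Time Transmission with Redundant Controllers:\\
Topological Limits on Bursts, Delays and Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a dwell-time between transmissions can decide whether robust stabilization is possible once the controller is redundant.
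Several deterministic controllers drive one zero-order hold. They have a common clock and noisy state measurements, but no mutual link and no acknowledgments.
An order-preserving network chooses the senders and the transmission times, subject to an average dwell-time $\tau$, a bound $k$ on the length of bursts, and bounds on gaps and delays.
The goal is practical stabilization from a compact set with a prescribed $\mathcal{KL}$ bound.
The plant is locally Lipschitz, its input set is compact and connected, and its input acts at every initial state.
Let $c$ be the least dimension of a family of initial states that cannot be steered continuously within the bound. For fully actuated kinematics on a compact manifold, with a point target and a suitable exponential bound, $c$ is the degree of the first nonzero homotopy group.
On a fast enough network, any number of controllers can tolerate perturbations of order $\tau$ if $k\le c$, or if delays are at most $\theta\tau$ for a fixed $\theta<c$.
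With more than $c$ controllers and fine enough accuracy, no design tolerates more than order $\tau$. If moreover $k>c$ and the network may use gaps of $(c+1)\tau$ and delays of $2(c+1)\tau$, no design tolerates any noise.
For rigid body attitude $c=1$, so in this regime the margin is of order $\tau$ with dwell-time transmission, and zero when two transmissions may come arbitrarily close.
\end{abstract}

\section{Introduction}
\subsection{Background and Motivations}

Continuous feedback cannot globally stabilize the attitude of a rigid body~\cite{Bhat2000}, and memoryless discontinuous feedback can be stalled by arbitrarily small noise (cf.~\cite{Sanfelice2006}). Hybrid feedback, and synergistic feedback in particular, avoids both defects by making a discrete decision and remembering it (cf.~\cite{Prieur2005,Mayhew2011,Goebel2012}).

Zhu, Casau and Silvestre~\cite{Zhu2025} study synergistic controllers whose commands reach the actuator sporadically. They observe that, when two jump mechanisms act together, the absence of Zeno solutions still leaves room for simultaneous transmissions. They therefore separate \emph{dwell-time transmission} from a weak dwell-time, which allows bursts of boundedly many jumps. Their reason for preferring the former is the hardware. This raises the question of whether stability itself can distinguish the two. One might expect not: a command that is overwritten at once has no effect, and in the theory of average dwell-time the admissible burst affects only the overshoot~\cite{Hespanha1999}.

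We show that the distinction is decisive when several controllers share the actuator. Controllers are replicated so that some command gets through when others are lost. Their sensors differ slightly, so they can make opposite discrete decisions. Such disagreement is a known hazard in flight control (cf.~\cite{Rushby1991,Driscoll2013}), usually treated by an agreement protocol over dedicated links. We ask what the timing of transmissions achieves without those links.

The closest mathematical precedents come from distributed computing. Asynchronous consensus is impossible with one crash~\cite{Fischer1985}, and wait-free solvability is a topological property~\cite{Herlihy1999}. Rybicki and Verbitsky~\cite{Rybicki2026} and Albert and Rajsbaum~\cite{Albert2026} recently characterized approximate agreement on a complex by its homotopical connectivity. Timing assumptions are known to restore mutual exclusion (Fischer's algorithm, cf.~\cite{Lamport1987}) and set agreement~\cite{Aguilera2012}. In those models, processes exchange exact data. Here their only common medium is a continuous plant seen through noise.

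\subsection{Challenges and Approaches}

The first challenge is to coordinate controllers that cannot talk to each other. We let them signal through the plant, an idea that goes back to Witsenhausen~\cite{Witsenhausen1968}. As in Fischer's algorithm, a bound on timing makes a shared variable useful. A command held long enough is seen by everyone, whereas a short one may be seen by only some. We arrange a time window in which few proposals are held. All controllers then agree approximately on the fraction of that window taken by each proposal.

The second challenge is to defeat controllers with arbitrary memory and arbitrary discontinuities. In the spirit of~\cite{Fischer1985,Herlihy1999}, we build a continuous family of executions. Noise keeps the discontinuities of the controllers from all meeting, and the network fades each controller out near its own discontinuities. Fading requires extra transmissions, and the difficulty is to stay within the exact burst limit. We use the delay to put the fades of successive time slots in general position.

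\subsection{Contributions}

The following hold for the plants and networks of Section~\ref{sec:pre}, where the integer $c$ is defined. The positive results need a fast enough network. The negative ones need more than $c$ controllers and fine enough accuracy.

1) The largest admissible burst is exactly $c$, provided that gaps of $(c+1)\tau$ and delays of $2(c+1)\tau$ are allowed. In that regime every burst limit defines a different class of stabilizable plants, and dwell-time transmission is the only one that serves all asymptotically controllable plants.

2) Longer bursts are harmless if the delay is short. If gaps of $(c+1)\tau$ are allowed, the critical delay lies between $c\tau$ and $(c+2\sqrt c+2)\tau$. It is at most $(c+1)\tau$ when bursts longer than $2c$ are allowed.

3) In the positive cases, the best robustness margin over all designs has exact order $\tau$. It therefore tends to zero as transmissions are allowed to come closer together.

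\subsection*{Notations}
We write $|v|$ for the Euclidean norm, $|v|_{\A}$ for the distance from $v$ to a set $\A$, $\|\cdot\|_1$ for the $L^1$ norm, and $\#$ for cardinality. The $d$-sphere is $\sph d$, and $\pi_d$ is the $d$th homotopy group. The support of a probability vector $w$ is $\supp w$. A polyhedron is a finite union of compact convex polytopes, and negative dimension means that it is empty. A \emph{$\rho$-net} of a compact set is a maximal subset whose points are at least $\rho$ apart. Each point of the set is then within $\rho$ of the net. By comparison of volumes, a ball of radius $l\rho$ in $\R^n$ contains at most $(2l+1)^n$ net points.

\section{Preliminaries}\label{sec:pre}
\subsection{Plant}
The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x,u),\qquad x\in\X,\quad u\in\U,
\end{equation}
with target $\A$ and set of initial states $\X_0$. We assume throughout:
\begin{enumerate}[label=P\arabic*),ref=P\arabic*),leftmargin=*]
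\item\label{P1} $\X$ is a smooth submanifold of $\R^n$, without boundary and closed in $\R^n$; $\U\subset\R^{n_u}$ is compact and connected; and $f:\X\times\U\to\R^n$ is locally Lipschitz and tangent to $\X$;
\item\label{P2} $\A$ is nonempty and compact, $\X_0$ is a compact neighborhood of $\A$ in $\X$, and there is a continuous retraction $\varrho$ of a neighborhood of $\X_0$ in $\R^n$ onto $\X_0$;
\item\label{P3} $f(x,\cdot)$ is not constant, for each $x\in\X_0$.
\end{enumerate}
If $\X$ is compact we may take $\X_0=\X$, and the results are global. We write $\Pi$ for the nearest-point projection onto $\X$, which is smooth near $\X$.

Fix a continuous function $\beta$ of class $\mathcal{KL}$. A curve $x$ has \emph{accuracy} $r$ if, throughout its interval of definition,
\begin{equation}\label{eq:acc}
|x(t)|_{\A}\le\beta(|x(0)|_{\A},t)+r .
\end{equation}
The plant enters the timing thresholds through one integer. It adds parameters to asymptotic controllability (cf.~\cite{Clarke1997}), in the manner of continuous motion planning (cf.~\cite{Farber2003}).

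\begin{definition}[Steering Index]\label{def:index}
A \emph{$d$-family} is a continuous map $g:P\to\X_0$, where $P$ is a finite simplicial complex of dimension at most $d$. It is \emph{steerable} if, for all $T,r>0$, there is a continuous map $s\mapsto v_s$ from $P$ to $L^1([0,T];\U)$ such that the solution of~\eqref{eq:plant} from $g(s)$ with input $v_s$ exists on $[0,T]$ and has accuracy $r$. The \emph{steering index} $c\in\{0,1,\dots,\infty\}$ is the least $d$ for which some $d$-family is not steerable.
\end{definition}

In particular, $c\ge1$ whenever the plant is asymptotically controllable from $\X_0$ with bound $\beta$.

\begin{proposition}\label{prop:top}
Let $\A$ be finite.
\begin{enumerate}[label=\arabic*),leftmargin=*]
\item If a map $\sph d\to\X_0$ with $d\ge1$ is not null-homotopic in $\X$, then $c\le d$. If a path in $\X_0$ joins two distinct points of $\A$, then $c\le1$.
\item Let $\X=\X_0$ be compact and connected, $\A=\{x^*\}$, and $f(x,u)=G(x)u$. Suppose that $G$ is smooth, $G(x)$ maps onto the tangent space at each $x$, and $0$ is interior to $\U$. If $\beta(\rho,t)=C\rho e^{-t}$ with $C$ large enough, then $c=\min\{d\ge1:\pi_d(\X)\neq0\}$.
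\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:top}.
\end{proof}

\subsection{Redundant Controllers}
A \emph{team} consists of $N$ \emph{nodes}. Node $i$ receives a piecewise continuous measurement $y_i$ with values in $\X$. Its \emph{command} $u_i(t)\in\U$ is an arbitrary deterministic function of $t$ and of $y_i|_{[0,t]}$.

The nodes may differ from each other and have unlimited memory. Each may run a synergistic or event-triggered controller, with any nonuniqueness resolved by a fixed causal rule. A node always offers a command. It receives nothing except $y_i$, so it learns about the other nodes and the hold only through the plant.

\subsection{Network}
A \emph{network} is specified by an integer $k\ge1$ and numbers $0<\tau\le h$ and $D\ge0$. A \emph{schedule} is a sequence of transmission times $t_j$, issue times $t_j'$ and senders $i_j\in\{1,\dots,N\}$, $j\ge0$, such that:
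\begin{enumerate}[label=T\arabic*),ref=T\arabic*),leftmargin=*]
\item\label{T1} $t_0=0$ and $0\le t_{j+1}-t_j\le h$;
\item\label{T2} each closed interval of length $\ell\ge0$ contains $t_j$ for at most $k+\ell/\tau$ indices $j$;
\item\label{T3} $0\le t_j'\le t_{j+1}'$ and $0\le t_j-t_j'\le D$.
\end{enumerate}
The actuator applies
\[
\uh(t):=u_{i_j}(t_j')\qquad\text{for }t\in[t_j,t_{j+1}).
\]
Conditions~\ref{T1} and~\ref{T3} are the usual bounds on gaps and delays (cf.~\cite{Heemels2010}), with packets kept in order. The senders are unrestricted, so any node may be cut off for any length of time.

Condition~\ref{T2} is an average dwell-time $\tau$ with chatter bound $k$~\cite{Hespanha1999}. It implies that
\begin{equation}\label{eq:burst}
\text{an interval shorter than $\tau$ contains at most $k$ transmissions.}
\end{equation}
The case $k=1$ is dwell-time transmission with the uniform dwell-time $\tau$.

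\begin{remark}
Condition~\ref{T2} is enforced by a timer in $[0,k]$ that grows at rate at most $1/\tau$ and loses one unit at each transmission (cf.~\cite[\S~2.4]{Goebel2012}). Its jump map $\mathcal G$ and jump set $\mathcal D$ satisfy $\mathcal G^k(\mathcal D)\cap\mathcal D=\emptyset$. Thus $k$ is the integer in the geometric condition that~\cite{Zhu2025} associates with a weak dwell-time.
\end{remark}

\subsection{Robustness Margin}
\begin{definition}[Margin]
An \emph{execution of level $\epsilon$} consists of a schedule, measurements $y_i$, and an absolutely continuous curve $x:[0,T]\to\X$, for some $T>0$, such that $x(0)\in\X_0$ and
\[
|y_i(t)-x(t)|\le\epsilon\ \text{ for all }i,t,\qquad
|\dot x(t)-f(x(t),\uh(t))|\le\epsilon\ \text{ for almost all }t .
\]
Given $N$, a network and $r\in(0,1]$, the \emph{margin} $\margin$ is the supremum of those $\epsilon\in(0,1]$ for which some team gives accuracy $r$ to every execution of level $\epsilon$. It is zero if there is no such $\epsilon$.
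\end{definition}

We make one normalization. Let $\bar\rho:=\max_{x\in\X_0}|x|_{\A}$. Multiply $f$ by a smooth compactly supported function of $x$ that equals $1$ where $|x|_{\A}\le\bar\rho+\beta(\bar\rho,0)+2$. A curve from $\X_0$ that leaves this region violates~\eqref{eq:acc} for every $r\le1$ before leaving. Hence neither $c$ nor $\margin$ changes.

We may therefore assume that $|f|\le M$ and that $f$ is $L$-Lipschitz, with $M,L\ge1$. Executions can now be prolonged indefinitely, and they satisfy $|\dot x|\le2M$ when $\epsilon\le1$. If $z$ solves~\eqref{eq:plant} with input $v$, Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
|x(t)-z(t)|\le e^{Lt}\Big(|x(0)-z(0)|+\int_0^t|\dot x-f(x,v)|\Big)
\end{equation}
for each absolutely continuous curve $x$ in $\X$.

\section{Guaranteeing a Positive Margin}

Either short bursts or short delays allow the nodes to coordinate, however many they are.

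\begin{theorem}\label{thm:pos}
Suppose~\ref{P1}--\ref{P3} hold. Fix $k\ge1$, $r\in(0,1]$ and $0\le\theta<c$. There exist $a,h_0>0$ such that $\margin\ge a\tau$ for every $N$ and every network with this $k$ and with $h,D\le h_0$, provided one of the following holds:
\begin{enumerate}[label=G\arabic*),ref=G\arabic*),leftmargin=*]
\item\label{G1} $k\le c$;
\item\label{G2} $D\le\theta\tau$.
\end{enumerate}
The nodes can be taken identical and independent of $N$.
\end{theorem}

\begin{proof}
We find constants for each case and take the smaller ones. Put $\nu:=k$ under~\ref{G1} and $\nu:=\lfloor\theta\rfloor+1$ under~\ref{G2}. Then $\nu\le c$, so every $(\nu-1)$-family is steerable.

\emph{Step 1: one period suffices.}
Choose $r'>0$ with $\beta(2r',0)+r'\le r$ and $\{x\in\X:|x|_{\A}\le2r'\}\subset\X_0$. Choose $T\ge1$ with $\beta(\bar\rho,T)\le r'$. By~\eqref{eq:gronwall} and the continuity of $\beta$, there is $\delta\in(0,1]$ with the following property. A curve $x$ from $\X_0$ has accuracy $r'$ on $[0,T]$ whenever
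\begin{equation}\label{eq:goal}
|x(0)-z(0)|\le\delta,\qquad\int_0^T|\dot x-f(x,v)|\le\delta
\end{equation}
for some solution $z$ from $\X_0$, with input $v$, that has accuracy $\delta$.

The nodes restart the same procedure at each multiple of $T$. If~\eqref{eq:goal} holds in each period that starts in $\X_0$, then every period ends with $|x|_{\A}\le2r'$. After the first period we have $|x|_{\A}\le\beta(2r',0)+r'\le r$, so the execution has accuracy $r$.

We therefore treat one period and call it $[0,T]$. Put $t_\circ:=h+D$. By~\ref{T1} and~\ref{T3}, the value held at time $t$ was issued in $(t-t_\circ,t]$. In particular, earlier periods do not affect $\uh$ from time $t_\circ$ on.

\emph{Step 2: an alphabet.}
By~\ref{P3}, $\mu_0:=\min_{x\in\X_0}\diam f(x,\U)$ is positive. Let $B:=17^n$ and $\mu:=\mu_0/(8B)$. Choose $\rho,\Delta>0$ so small that
\begin{equation}\label{eq:small}
L(3\rho+2M\Delta)\le\mu/2,\qquad 2M\Delta\le\delta/4,
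\end{equation}
and that $\varrho(x')$ is defined and within $\delta$ of $x$ whenever $x\in\X_0$ and $|x'-x|\le3\rho$.

Let $p_1,\dots,p_J$ be a $\rho$-net of $\X_0$. A \emph{symbol} is a pair $(\lambda,\sigma)$ of a \emph{label} $\lambda\in\{1,\dots,J\}$ and a \emph{flag} $\sigma\in\{0,1\}$. We choose inputs $u_{\lambda,\sigma}\in\U$, one after another, so that the velocities $\xi_{\lambda,\sigma}:=f(p_\lambda,u_{\lambda,\sigma})$ of distinct symbols satisfy
\begin{equation}\label{eq:sep}
|\xi_{\lambda,\sigma}-\xi_{\lambda',\sigma'}|\ge2\mu\qquad\text{if }|p_\lambda-p_{\lambda'}|\le8\rho .
\end{equation}
Each choice must avoid fewer than $2B$ open balls of radius $2\mu$. Their diameters sum to less than $\mu_0$. They cannot cover the connected set $f(p_\lambda,\U)$, whose projection on some line is an interval of length at least $\mu_0$. So the choice is possible.

Node $i$ takes as its \emph{initial label} the index of a net point nearest to $y_i(0)$. Its \emph{dictionary} consists of the symbols with $|p_\lambda-y_i(0)|\le4\rho$. Suppose $\epsilon\le\rho$. Then each initial label satisfies $|p_\lambda-x(0)|\le3\rho$, so it appears in every dictionary. Also,~\eqref{eq:sep} applies to any two symbols in one dictionary.

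\emph{Step 3: a family of plans.}
Let $P\subset\R^J$ consist of the probability vectors supported on at most $\nu$ labels whose net points lie within $3\rho$ of a common point of $\X_0$. It is a simplicial complex of dimension at most $\nu-1$. Apply Definition~\ref{def:index} to
\[
g(s):=\varrho\Big(\sum_\lambda s_\lambda p_\lambda\Big)
\]
to obtain inputs $v_s$ that give accuracy $\delta$ on $[0,T]$.

Put $\delta':=7^{-J}\delta/(8L)$. Choose $\zeta\in(0,1]$ such that $\|v_s-v_{s'}\|_1\le\delta'$ when $|s-s'|\le3\zeta$. Let $S$ be a $\zeta$-net of $P$. For each $s'\in S$, choose a $\U$-valued step function $\tilde v_{s'}$ with $\|\tilde v_{s'}-v_{s'}\|_1\le\delta'$. Let $E$ be the total number of discontinuities of these functions.

\emph{Step 4: reading the hold.}
Choose an integer $m\ge4(k+1)^2/\zeta$. Under~\ref{G2}, enlarge it so that $\theta':=\theta+(k+1)^2/m<\nu$, and choose an integer $m'>k/(\nu-\theta')$. Under~\ref{G1}, put $m':=0$. Let $a:=\mu/(16m)$ and choose $h_0\in(0,1]$ with
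\begin{equation}\label{eq:h0}
(6+m'\nu)h_0<\Delta,\qquad 4M(E+1)h_0\le\delta/4,\qquad ah_0\le\min\{\rho,\delta/(4T)\}.
\end{equation}
These constants do not depend on $N,\tau,h,D$. Consider an execution of level $\epsilon:=a\tau$. The first inequality in~\eqref{eq:h0} ensures that all the observations used below end before time $\Delta$.

Divide time from $t_\circ$ on into \emph{cells} of length $\ell:=\tau/(2m)$. At the end of a cell $[t,t+\ell]$, node $i$ \emph{reads} a symbol in its dictionary whose velocity is nearest to $(y_i(t+\ell)-y_i(t))/\ell$. A cell is \emph{clean} if its interior contains no transmission. Suppose that a clean cell in $[t_\circ,\Delta]$ holds $u_{\lambda,\sigma}$, where $\lambda$ is the initial label of some node. The difference quotient is then within
\[
2\epsilon/\ell+\epsilon+L(3\rho+2M\Delta)\le\tfrac38\mu+\tfrac12\mu<\mu
\]
of $\xi_{\lambda,\sigma}$. By~\eqref{eq:sep}, every node reads that cell correctly.

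A \emph{block} is a run of $k+1$ consecutive cells. Since $(k+1)^2\ell<\tau$, property~\eqref{eq:burst} gives:
\begin{enumerate}[label=B\arabic*),ref=B\arabic*),leftmargin=*]
\item\label{B1} each block contains a clean cell;
\item\label{B2} any $(k+1)^2$ consecutive cells contain a block with no transmission in its interior.
\end{enumerate}
Steps 5 and 6 use only initial labels. Each produces a time $t^*\ge t_\circ$, and a cell boundary $\hat t_i$ known to node $i$, such that
\begin{equation}\label{eq:window}
\text{at most $\nu$ labels are held on }[t^*,t^*+\tau/2],\qquad|\hat t_i-t^*|\le(k+1)^2\ell .
\end{equation}

\emph{Step 5: short bursts.}
Assume~\ref{G1}. A node with initial label $\lambda$ commands $u_{\lambda,0}$ on $[0,t_\circ)$ and $u_{\lambda,1}$ on $[t_\circ,\Delta)$. Let $t^*\in[t_\circ,2t_\circ]$ be the time of the first transmission issued at or after $t_\circ$. Packets stay in order, so the held flag is $0$ on $[t_\circ,t^*)$ and $1$ on $[t^*,\Delta)$. Every label held on $[t^*,t^*+\tau/2]$ was transmitted in that interval. By~\eqref{eq:burst}, there are at most $k=\nu$ of them.

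Let $\hat t_i$ be the start of the first block in which node $i$ reads flag $1$ in every cell. By~\ref{B1}, one cell of this block starts at or after $t^*$, so $\hat t_i\ge t^*-k\ell$. Applying~\ref{B2} to the first cells after $t^*$ gives $\hat t_i\le t^*+(1+k(k+1))\ell$. This proves~\eqref{eq:window}.

\emph{Step 6: short delays.}
Assume~\ref{G2}. Until time $\Delta$, each node commands $u_{\lambda,1}$, where $\lambda$ is its current label. It starts with its initial label. Whenever it has read one label in all of the last $k+1$ cells, it adopts that label. By~\ref{B1} and induction over the cells, only initial labels are ever commanded, and an adopted label was held in the block that caused its adoption.

Let $\Lambda:=2(k+1)^2\ell$. By~\ref{B2}, at any time $t\in[t_\circ+\Lambda,\Delta)$, each node has adopted a label from a block within the last $(k+1)^2$ completed cells. Its current label was therefore held at some time in $(t-\Lambda,t)$. With $W:=\theta\tau+\Lambda=\theta'\tau$, it follows that
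\begin{equation}\label{eq:recent}
\text{a label transmitted at }t_j\in[t_\circ+W,\Delta)\text{ was held at some time in }(t_j-W,t_j).
\end{equation}
Put $t^*:=t_\circ+m'W$, and split $(t_\circ,t^*]$ into $m'$ intervals of the form $(t-W,t]$. By~\ref{T2}, together they contain at most $k+m'\theta'<m'\nu$ transmissions. One of them thus contains at most $\nu-1$, and at most $\nu$ labels are held on it. By~\eqref{eq:recent} and induction over later transmissions, no other label is held again before $\Delta$. Taking $\hat t_i$ to be the first cell boundary at or after $t^*$ proves~\eqref{eq:window}.

\emph{Step 7: following the plan.}
Let $s_\lambda$ be the fraction of $[t^*,t^*+\tau/2]$ during which label $\lambda$ is held. By~\eqref{eq:window} and Step 2, $s\in P$ and $|g(s)-x(0)|\le\delta$.

Node $i$ computes the vector $\hat s^{\,i}$ of frequencies of the labels it reads in the $m$ cells after $\hat t_i$. At most $k$ of these cells are not clean, and its window is shifted by at most $(k+1)^2$ cells. Hence
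\[
|\hat s^{\,i}-s|\le\frac{2k+2(k+1)^2}{m}\le\zeta .
\]
It picks a point $s^i\in S$ nearest to $\hat s^{\,i}$ and commands $\tilde v_{s^i}(t)$ on $[\Delta,T)$. We have $|s^i-s|\le3\zeta$. So the nodes use at most $7^J$ different plans, each within $2\delta'$ of $v_s$ in $L^1$.

The held value $\uh(t)$ equals $\tilde v_{s^i}(t)$ for some $i$, unless $t<\Delta+t_\circ$ or a plan has a discontinuity in $[t-t_\circ,t]$. These exceptional times have measure at most $\Delta+2(E+1)h_0$. By~\eqref{eq:small} and~\eqref{eq:h0},
\[
\int_0^T|\dot x-f(x,v_s)|\le\epsilon T+2M\Delta+4M(E+1)h_0+2\cdot7^JL\delta'\le\delta .
\]
This is~\eqref{eq:goal} for the solution from $g(s)$ with input $v_s$.
\end{proof}

\begin{remark}\label{rem:one}
A single node can skip Steps 4--6 and take $s$ to be the vertex of its own label. Thus, for $N=1$, $c\ge1$ and small $h,D$, the margin is at least $\min\{\rho,\delta/(4T)\}$, whatever $\tau$ and $k$ are.
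\end{remark}

\section{Limits on Bursts, Delays and Margin}

Fix $H>0$ and call $[jH,(j+1)H)$ \emph{slot} $j$. Given inputs $u^j_1,\dots,u^j_{d+1}$ and a probability vector $w^j\in\R^{d+1}$, we consider two rules for driving the plant in that slot.
\begin{itemize}[leftmargin=*]
\item The \emph{sequential rule} applies the inputs $u_i^j$ in order of $i$, for times $w_i^jH$.
\item The \emph{averaged rule} follows $\dot z=\sum_iw_i^jf(z,u_i^j)$.
\end{itemize}

\begin{lemma}\label{lem:family}
Take a $d$-family $g:P\to\X_0$ and any $d+1$ nodes. Fix $H,\eta>0$, an integer $q\ge1$, and one of the two rules. There are measurements $y_{i,s}$ and probability vectors $w^j(s)$, for $s\in P$ and $j\ge0$, with the following properties. Let $u_i^j(s)$ be the command that node $i$ computes from $y_{i,s}$ at time $\max\{0,j+1-q\}H$, and let $z_s$ be the resulting solution from $g(s)$. Then:
\begin{enumerate}[label=F\arabic*),ref=F\arabic*),leftmargin=*]
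\item\label{F1} $|y_{i,s}(t)-z_s(t)|\le\eta$ for all $i,s,t$;
\item\label{F2} $w^j$ is continuous, and $u_i^j$ is locally constant at each point where $w_i^j>0$;
\item\label{F3} $\sum_{l=j}^{j+q-1}\big(\#\supp w^l(s)-1\big)\le d$ for all $j,s$.
\end{enumerate}
\end{lemma}

Since $\U$ is bounded,~\ref{F2} makes the sequential input on each slot continuous in $s$ as an element of $L^1$. It also makes the averaged vector field continuous in $s$ in the supremum norm. Under either rule, $z_s$ is then continuous in $s$, uniformly on bounded time intervals.

\begin{proof}
\emph{Step 1: one kind of grid for each node.}
We use an explicit form of the classical decomposition of a $d$-dimensional space into $d+1$ zero-dimensional sets (cf.~\cite{Hurewicz1941}). Realize $P$ as a subcomplex of the standard simplex in some $\R^J$.

For $i\in\{1,\dots,d+1\}$, an \emph{$i$-grid} is a partition of $\R^J$ into half-open boxes by a finite nonempty set of hyperplanes $\{s_\lambda=\alpha\}$ with $\alpha\in\mathbb Q+i\sqrt2$. Its \emph{wall} is the union of these hyperplanes. The boxes meeting $P$ can be made arbitrarily small, and two $i$-grids have a common refinement. A map on $P$ is \emph{$i$-simple} if it is constant on each box of some $i$-grid. It is then locally constant off the wall.

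Take one $i$-grid for each $i$. No point of $P$ lies on all $d+1$ walls. Indeed, such a point would have a coordinate in each of the disjoint sets $\mathbb Q+i\sqrt2$. These would be all of its nonzero coordinates, and their sum would be irrational rather than $1$.

\emph{Step 2: measurements.}
We argue by induction on $j$. Suppose that $z_s$ is defined on $[0,jH]$ and is continuous in $s$. Define the measurements on $((j-1)H,jH]$, or at time $0$ if $j=0$, as follows. Take an $i$-grid, and choose a point $s'\in P$ in each box that meets $P$. Set $y_{i,s}:=z_{s'}$ for all $s\in P$ in that box. If the grid is fine enough,~\ref{F1} holds by uniform continuity.

The map $s\mapsto y_{i,s}|_{[0,jH]}$ is $i$-simple. By causality, the commands $u_i^l$ with $l\le j+q-1$ are now determined, and they are $i$-simple too. Let $Z_i^l$ be the wall of a grid for $u_i^l$.

\emph{Step 3: scores in general position.}
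For each newly determined $l$, in increasing order, define the piecewise affine \emph{scores}
\[
\phi_i^l(s):=|s|_{Z_i^l}+\alpha_i^l,\qquad\bar\phi^{\,l}(s):=\max_i\phi_i^l(s),
\]
with offsets $\alpha^l\in\R^{d+1}$ to be chosen. By Step 1, $\max_i|s|_{Z_i^l}$ has a positive minimum on $P$. For all small offsets we therefore have
\begin{equation}\label{eq:wall}
\phi_i^l<\bar\phi^{\,l}\quad\text{on }Z_i^l\cap P .
\end{equation}
For $\gamma\ge0$ and $e\in\{0,\dots,d+1\}$, let
\[
\chi^l_\gamma(s):=\#\{i:\phi_i^l(s)\ge\bar\phi^{\,l}(s)-\gamma\}-1,\qquad
Q_e^l:=\Big\{s\in P:\sum_{l'=0}^{l}\chi_0^{l'}(s)\ge e\Big\}.
\]
We choose the offsets so that each $Q_e^l$ is a polyhedron with
\begin{equation}\label{eq:dim}
\dim Q_e^l\le d-e .
\end{equation}
For $l=-1$ this holds, since $Q_0^{-1}=P$ and the other sets are empty. In general, $Q_e^l$ is a finite union of polyhedra, each consisting of the points of some $Q^{l-1}_{e-e'}$, $0\le e'\le e$, at which $e'+1$ prescribed scores equal $\bar\phi^{\,l}$.

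Cut $Q^{l-1}_{e-e'}$ into polytopes on which all the distances $|s|_{Z_i^l}$ are affine. On one polytope, equality of the prescribed scores says that a fixed affine map into $\R^{e'}$ takes a value given by differences of offsets. If this map is onto from the affine hull of the polytope, its fibers have codimension $e'$. Otherwise the relevant fiber is empty for almost every $\alpha^l$. Hence almost every small $\alpha^l$ gives both~\eqref{eq:wall} and~\eqref{eq:dim}.

\emph{Step 4: weights.}
By~\eqref{eq:dim}, $Q_{d+1}^{j+q-1}$ is empty. The sets
\[
\Big\{s\in P:\sum_{l=0}^{j+q-1}\chi^l_\gamma(s)\ge d+1\Big\}
\]
are compact and decrease to it as $\gamma\searrow0$. They are thus empty for small $\gamma$. Using~\eqref{eq:wall} as well, choose $\gamma_j>0$, with $\gamma_j\le\gamma_{j-1}$ if $j\ge1$, such that
\begin{equation}\label{eq:thin}
\sum_{l=0}^{j+q-1}\chi^l_{\gamma_j}\le d\ \text{ on }P,\qquad
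\phi_i^j<\bar\phi^{\,j}-\gamma_j\ \text{ on }Z_i^j\cap P\text{ for each }i .
\end{equation}
Let $w_i^j$ be proportional to $\max\{0,\phi_i^j-\bar\phi^{\,j}+\gamma_j\}$. The normalizing sum is at least $\gamma_j$, so $w^j$ is continuous. Also, $w_i^j$ vanishes on $Z_i^j\cap P$. This gives~\ref{F2} and extends $z_s$ over slot $j$, continuously in $s$. The induction is complete.

Finally, for $l\ge j$ we have $\#\supp w^l-1\le\chi^l_{\gamma_l}\le\chi^l_{\gamma_j}$. So~\eqref{eq:thin} gives~\ref{F3}.
\end{proof}

The sequential rule uses arbitrarily short holds. To imitate the averaged rule with a strict dwell-time, we use a theorem of B\'ar\'any and Grinberg.

\begin{proposition}[cf.~\cite{Barany1981}]\label{prop:round}
Let $V_0,\dots,V_l\subset\R^n$ be finite sets of vectors of norm at most $R$, each with $0$ in its convex hull. One can choose a vector from each $V_j$ so that all partial sums of the chosen sequence have norm at most $2nR$.
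\end{proposition}
\begin{proof}
The argument is recalled in Appendix~\ref{app:round}.
\end{proof}

\begin{theorem}\label{thm:neg}
Suppose~\ref{P1}--\ref{P3} hold and $N>c$. There exist $r_0,b>0$, independent of $N$ and of the network, such that $\margin\le b\tau$ for every network and every $r\in(0,r_0]$. Moreover, $\margin=0$ for these $r$ if one of the following holds:
\begin{enumerate}[label=L\arabic*),ref=L\arabic*),leftmargin=*]
\item\label{L1} $k>c$, $h\ge H$ and $D\ge qH$, where $q\ge2$ is some integer and $H:=\big(1+\frac{c}{q-1}\big)\tau$;
\item\label{L2} $k>2c$, $h\ge H$ and $D\ge H$, where $H:=(c+1)\tau$.
\end{enumerate}
In these two cases, measurement noise alone defeats every team.
\end{theorem}

\begin{proof}
By Definition~\ref{def:index}, there are a $c$-family $g:P\to\X_0$, a time $T$ and $r_0\in(0,1/3]$ such that
\begin{equation}\label{eq:witness}
\text{no continuous family of inputs gives accuracy $3r_0$ on $[0,T]$ from every }g(s).
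\end{equation}
Fix a team. The schedules below use only nodes $1,\dots,c+1$. Any other nodes receive exact measurements.

\emph{Zero margin.}
Put $q:=1$ under~\ref{L2}. For any $\eta>0$, apply Lemma~\ref{lem:family} with $d=c$ and the sequential rule. In slot $j$, transmit exactly the commands of positive weight. They are all issued at time $\max\{0,j+1-q\}H$. Gaps are at most $H$, delays are at most $qH$, and issue times do not decrease. So~\ref{T1} and~\ref{T3} hold.

Slot $j$ has one transmission at its start and $\#\supp w^j(s)-1$ in its interior. Consider a closed interval with length in $[lH,(l+1)H)$, where $l\ge0$ is an integer. It contains at most $l+1$ slot starts and meets at most $l+2$ slots. By~\ref{F3}, the number of transmissions in it is at most
\begin{equation}\label{eq:count}
l+1+c\,\Big\lceil\frac{l+2}{q}\Big\rceil .
\end{equation}
Under~\ref{L2}, this equals $2c+1+l(c+1)\le k+lH/\tau$. Under~\ref{L1}, write the ceiling as $1+e$ with $e:=\lfloor(l+1)/q\rfloor$. If $e\ge1$, then $l\ge eq-1\ge e(q-1)$. Thus $e\le l/(q-1)$ in all cases, and~\eqref{eq:count} is at most $c+1+lH/\tau\le k+lH/\tau$. This proves~\ref{T2}.

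Each $z_s|_{[0,T]}$ is therefore an execution with noise at most $\eta$ and no disturbance. Its input is continuous in $s$. By~\eqref{eq:witness}, one of these executions does not have accuracy $3r_0$. The team and $\eta$ were arbitrary, so $\margin=0$.

\emph{The bound $b\tau$.}
Apply Lemma~\ref{lem:family} with $d=c$, the averaged rule, $q=1$ and $H=\eta=\tau$. Fix $s$ and omit it from the notation. The vectors
\[
\xi_i^j:=\int_{j\tau}^{(j+1)\tau}\big(f(z,u_i^j)-\dot z\big)\,dt
\]
satisfy $|\xi_i^j|\le2M\tau$ and $\sum_iw_i^j\xi_i^j=0$. For the slots that meet $[0,T]$, Proposition~\ref{prop:round} gives senders $i_j$ such that the partial sums of $\xi^j_{i_j}$ have norm at most $4nM\tau$. Choose later senders arbitrarily, and let $t_j=t_j'=j\tau$. Every network allows this schedule. With $\uh:=u^j_{i_j}$ on slot $j$, the function
\[
\psi(t):=\int_0^t\big(f(z,\uh)-\dot z\big)
\]
satisfies $|\psi|\le(4n+2)M\tau$ on $[0,T]$.

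Since $f$ has compact support, $z$ stays in a fixed compact subset of $\X$. The first two derivatives of $\Pi$ are bounded near that set. For small $\tau$, define $x:=\Pi(z+\psi)$. Then $x(0)=z(0)$, $|x-z|\le2|\psi|$, and
\[
\dot x=\Pi'(z+\psi)f(z,\uh),\qquad\Pi'(z)f(z,\uh)=f(z,\uh),
\]
where the second identity holds by tangency. Together with~\ref{F1} and the Lipschitz bound on $f$, these give
\[
|x-z|\le b_0\tau,\qquad|y_i-x|\le b_0\tau,\qquad|\dot x-f(x,\uh)|\le b_0\tau,
\]
with $b_0$ independent of the team, of $s$ and of $\tau$. Nodes $1,\dots,c+1$ see the same measurements as before, so they issue the same commands. Hence $x$ is an execution of level $b_0\tau$.

Choose $b\ge b_0$ so large that $b\tau<1$ implies both the smallness required above and $b_0\tau\le r_0$. Suppose $\margin>b\tau$. Then $b\tau<1$, and some team gives accuracy $r_0$ to all executions of level $b_0\tau$. For that team, every $z_s$ has accuracy $2r_0$.

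Now divide each slot into $m$ equal parts, and apply the sequential rule on each part with the weights and commands of the slot. By~\ref{F2}, the resulting inputs $v_s^m$ are continuous in $s$. On one part, the integral of $f(z_s,v_s^m)-\dot z_s$ has norm at most $2LM(\tau/m)^2$. Its integral from $0$ to $t$ is therefore $O(1/m)$, uniformly in $s$ and $t\le T$. By Gronwall's inequality, the solutions with inputs $v_s^m$ converge uniformly to $z_s$. For large $m$ they all have accuracy $3r_0$, which contradicts~\eqref{eq:witness}.
\end{proof}

The two theorems determine the largest admissible burst.

\begin{corollary}\label{cor:burst}
Suppose~\ref{P1}--\ref{P3} hold. Fix $N\ge k\ge1$, and fix the ratios $h/\tau\ge k$ and $D/\tau\ge2k$. The following are equivalent:
\begin{enumerate}[label=\arabic*),leftmargin=*]
\item for each $r\in(0,1]$, the margin is positive for some $\tau>0$;
\item for each $r\in(0,1]$, there is $a>0$ such that $\margin\ge a\tau$ for all small $\tau$;
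\item $k\le c$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:pos} with $\theta=0$ shows that 3) implies 2), which implies 1). If $k>c$, then $N>c$ and~\ref{L1} holds with $q=2$. So 1) fails by Theorem~\ref{thm:neg}.
\end{proof}

\begin{example}[Spheres]
Consider $\dot x=(I-xx^\top)u$ on $\X=\X_0=\sph d$, $d\ge1$, with $|u|\le1$ and a point target. With $\beta$ as in Proposition~\ref{prop:top}, $c=d$. In the setting of Corollary~\ref{cor:burst}, this polynomial plant tolerates bursts of $d$ transmissions. It does not tolerate bursts of $d+1$ for any $\beta$. The hierarchy of burst limits is thus strict at every level.
\end{example}

\begin{remark}[Critical Delay]
Let $N,k>c\ge1$ and $h\ge(c+1)\tau$. By~\ref{G2}, each fixed ratio $D/\tau<c$ gives a positive margin on fast networks. Taking $q=\lceil\sqrt c\,\rceil+1$ in~\ref{L1} gives $qH/\tau=q+c+c/(q-1)\le c+2\sqrt c+2$. For small $r$, the margin is therefore zero once $D/\tau\ge c+2\sqrt c+2$. If $k>2c$, it is zero once $D/\tau\ge c+1$. We do not determine the threshold inside these intervals.
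\end{remark}

\begin{remark}[Uniformity]
The dwell-time in~\cite{Zhu2025} may depend on the solution. That would not suffice here. In the executions that give zero margin, all transmission times are distinct, and after the slot containing $T$ one transmission per slot is enough. Each of them thus has its own positive dwell-time.
\end{remark}

\begin{remark}[Enforcing a Dwell-Time]
Suppose the actuator discards each packet that arrives less than $\tau$ after the last accepted one. Any schedule satisfying~\ref{T1} and~\ref{T3} then becomes one with $k=1$ and gaps at most $h+\tau$. If $c\ge1$ and $h+\tau$ and $D$ are small, Theorem~\ref{thm:pos} applies. Discarding packets can therefore turn a zero margin into a positive one.
\end{remark}

\section{Application}

We apply the results to the rigid body of~\cite{Zhu2025}:
\[
\dot{\mathfrak n}=-\tfrac12\mathfrak e^\top\omega,\qquad
\dot{\mathfrak e}=\tfrac12(\mathfrak n\omega+\mathfrak e\times\omega),\qquad
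\mathbb J\dot\omega=(\mathbb J\omega)\times\omega+u .
\]
Here $(\mathfrak n,\mathfrak e)\in\sph3$ is the attitude quaternion, $\omega\in\R^3$ is the angular velocity, and $\mathbb J$ is the inertia matrix. For any $\bar\omega>0$, let
\[
\X_0:=\sph3\times\{|\omega|\le\bar\omega\},\qquad\A:=\{\mathfrak n=\pm1,\ \mathfrak e=0,\ \omega=0\}.
\]

The hysteretic controller of~\cite{Mayhew2011}, which underlies the design in~\cite{Zhu2025}, has a logic variable in $\{\pm1\}$. Without a network, it globally asymptotically stabilizes the set where $\omega=0$ and $\mathfrak n$ equals the logic variable. Its solutions jump finitely often, and they obey a $\mathcal{KL}$ bound~\cite[Theorem~7.12]{Goebel2012}.

Initialize the logic variable at the sign of $\mathfrak n$, choosing either sign if $\mathfrak n=0$. The initial distance to the stabilized set is then $|x(0)|_{\A}$. Hence~\eqref{eq:acc} holds with $r=0$ for some continuous $\beta$ of class $\mathcal{KL}$. We fix this $\beta$, and let $\U$ be a closed ball that contains all torques used from $\X_0$.

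\begin{corollary}\label{cor:body}
For this rigid body, let $N\ge2$ and let $r$ be small enough.
\begin{enumerate}[label=\arabic*),leftmargin=*]
\item If $k=1$, there are $a,b>0$ such that $a\tau\le\margin\le b\tau$ whenever $h$ and $D$ are small enough. The same holds for each fixed $k$ if $D\le\theta\tau$ with a fixed $\theta<1$.
\item If $k\ge2$, $h\ge2\tau$ and $D\ge4\tau$, then $\margin=0$. This remains true for every other $\beta$ and every torque bound, with $r$ small enough for that choice.
\end{enumerate}
\end{corollary}
\begin{proof}
Conditions~\ref{P1}--\ref{P3} hold, and $c\ge1$ by the choice of $\beta$ and $\U$. A path of rest states joins the two points of $\A$. By Proposition~\ref{prop:top}, $c\le1$ for every $\beta$ and $\U$. Apply Theorem~\ref{thm:pos}, and Theorem~\ref{thm:neg} with $q=2$.
\end{proof}

Table~\ref{tab:sum} compares these cases with the single node of Remark~\ref{rem:one}.

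\begin{table}[ht!]
\caption{Best margin for the rigid body, for small $r$ and a fast network with $h\ge2\tau$.}
\label{tab:sum}
\centering
\begin{tabular}{lcc}
\hline
 & $N=1$ & $N\ge2$\\
\hline
dwell-time transmission ($k=1$) & order $1$ & order $\tau$\\
bursts ($k\ge2$), $D\le\theta\tau$ with $\theta<1$ & order $1$ & order $\tau$\\
bursts ($k\ge2$), $D\ge4\tau$ & order $1$ & $0$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
For deterministic redundant controllers without a mutual link or acknowledgments, the timing of transmissions decides whether a topological obstruction can be overcome robustly. When the network allows enough gap and delay, the steering index is the largest admissible burst. It also locates the critical delay to leading order. With more controllers than this index, the best margin in the positive cases is of the order of the dwell-time. For attitude control in the delayed regime, the nearly simultaneous pairs of transmissions that motivated~\cite{Zhu2025} already make the margin zero.

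The exact critical delay remains open. So do the corresponding limits for randomized controllers and for networks that reorder packets.

\appendix
\subsection{Proof of Proposition~\ref{prop:top}}\label{app:top}

1) Choose $r>0$ so that $\{x\in\X:|x|_{\A}\le2r\}$ lies in a union of disjoint open coordinate balls, one around each point of $\A$. Choose $T$ with $\beta(\bar\rho,T)\le r$. Suppose that a family $g$ with connected $P$ is steerable. Its solutions $z_s(t)$ form a homotopy from $g$ to a map into one of these balls. So $g$ is null-homotopic in $\X$, which proves the first claim.

If $g(s)\in\A$, then $|z_s(t)|_{\A}\le r$ for all $t$, so $z_s$ stays in the ball where it starts. The image of $g$ therefore cannot contain two distinct points of $\A$. This proves the second claim.

2) Let $d$ be the stated minimum. It is finite, because a compact manifold of positive dimension without boundary is not contractible. By 1), $c\le d$. We must steer all $(d-1)$-families with one $\beta$.

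Fix a triangulation of $\X$ with $x^*$ as a vertex. Since $\X$ is $(d-1)$-connected, the inclusion of its $(d-1)$-skeleton is null-homotopic relative to $x^*$. Fix such a homotopy. Fix also a smooth homotopy $\Psi_t:\X\to\X$, $t\in[0,1]$, that starts at the identity, keeps $x^*$ fixed, and has $\Psi_1=x^*$ on a neighborhood $O$ of $x^*$. A radial contraction in a chart, multiplied by a bump function, provides one.

Let $g:P\to\X$ be a $(d-1)$-family. By simplicial approximation (cf.~\cite[Chapter~3]{Spanier1966}), there is a continuous map $g'$ from $P$ to the $(d-1)$-skeleton such that $g'(s)$ lies in the smallest closed simplex containing $\Psi_1(g(s))$. Join $g(s)$ to $x^*$ by a path $\Gamma_s:[0,3]\to\X$ in three pieces: follow $\Psi$, move linearly to $g'(s)$ within that simplex, and follow the fixed homotopy of the skeleton.

These paths are continuous in $s$. Their modulus of continuity in time is independent of $P$, $g$ and $s$. They also satisfy
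\begin{equation}\label{eq:linear}
|\Gamma_s(t)-x^*|\le C_1|g(s)-x^*|
\end{equation}
with a fixed $C_1$. Indeed, if $g(s)\in O$, the last two pieces are constant and $\Psi$ is Lipschitz. Otherwise $|g(s)-x^*|$ is bounded below, and $\X$ is bounded.

Sample $\Gamma_s$ on a fixed fine time grid, interpolate linearly in $\R^n$, and apply $\Pi$. The new paths are piecewise smooth, have uniformly bounded speed, and satisfy~\eqref{eq:linear} with $2C_1$ in place of $C_1$. Their velocities are continuous in $s$ as elements of $L^1$.

Since $G$ has constant rank, its pseudoinverse $G^\dagger$ is continuous. Slow the paths by a fixed factor and call the results $z_s$. If the factor is large enough, the inputs $G^\dagger(z_s)\dot z_s$ lie in $\U$. They generate the paths $z_s$, which reach $x^*$ at a fixed time $T_0$. Apply $u=0$ afterwards. Then~\eqref{eq:acc} holds with $r=0$ whenever $C\ge2C_1e^{T_0}$. Hence $c\ge d$. \qed

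\subsection{Proof of Proposition~\ref{prop:round}}\label{app:round}

Process the sets in order. After stage $j$, we keep probability distributions on $V_0,\dots,V_j$ whose means sum to zero. At most $n$ of them are \emph{fractional}, that is, not concentrated at one point.

At the next stage, add a distribution with zero mean on the new set. If $n+1$ distributions are fractional, choose in each a transfer of mass between two points of its support. The $n+1$ resulting changes of mean are linearly dependent. Some nontrivial combination of the transfers therefore preserves the sum of the means. Apply it until one mass vanishes. Supports only shrink, so after finitely many repetitions at most $n$ distributions are fractional. A distribution concentrated at one point is never changed.

After the last stage, choose a point in the support of each distribution. The $j$th partial sum of these points differs from the zero sum at stage $j$ only in the terms that were fractional at that stage. There are at most $n$ such terms, and each changes by at most $2R$. \qed

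\end{document}
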